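# Optimal Double Momentum for Federated Learning with Data Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) methods are commonly tested by drawing a fraction $s$ of each client's data from the global distribution and making the rest heterogeneous. Standard heterogeneity assumptions barely register this data similarity. We determine, up to logarithmic factors, how many communication rounds it saves. For smooth convex client losses whose average has condition number $\kappa$, with $P$ local gradient steps per round, the minimax number of rounds is
$$\widetilde\Theta\Big(\min\Big\{\sqrt\kappa,\ \frac1s+\frac1P\sqrt{\frac\kappa s}\Big\}\Big).$$
The upper bound does not depend on the number of clients. It comes from a new double momentum method that fuses the server momentum through a local loss and relays local training among randomly chosen clients. With exact local solves, an error bound of order $(1-s)^T$ after $T$ iterations holds without smoothness or strong convexity. The lower bound covers all randomized algorithms with first-order access to the client losses. For quadratic losses the term $1/s$ improves to $1/\sqrt s$. For general convex losses, no use of momentum achieves this improvement.

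## 1 Introduction

Clients in FL take many local steps between communication rounds. When their data differ, these steps drift toward different local optima. Momentum is a popular remedy, and it can be kept at the server, at the clients, or at both.

Xu and Huang (2022) asked how the two momenta should be coordinated. Their method, DOMO, fuses the server momentum into local training. Its experiments follow Karimireddy et al. (2020): a fraction $s$ of the data is distributed at random, and the rest is sorted by label. They vary the *data similarity* $s$ between 5% and 20%, vary the number of local steps, and find that coordination matters most when $s$ is small. Zhao et al. (2018) had also observed large gains from a few percent of shared data.

The convergence theory says little about $s$. If 95% of a client's data are arbitrary, its gradients and Hessians can be almost as far from the global ones as when $s=0$. Bounds based on gradient or Hessian similarity then promise no more than communicating after every step. This leaves three questions. How many rounds does a fraction $s$ of common data save? How many local steps are needed to obtain the saving? How much can the two momenta contribute?

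We answer them for convex losses and exact local gradients. Our contributions are as follows.

- We propose relayed double momentum (RELAY). Its clients are stateless, and it needs $O\big((1/s+\sqrt{\kappa/s}/P)\log(\kappa/\varepsilon)\big)$ rounds for any number $K$ of clients. The analysis also allows sampling error in the common data.
- We prove a lower bound that matches the better of RELAY and accelerated gradient descent, up to logarithms, in every parameter regime. We also determine the complexity for quadratic losses, which can be polynomially smaller.
- We show that relaying is needed. A method that does its local training at one fixed client, as is usual in statistical preconditioning, requires $\widetilde\Omega(\min\{K/s,\sqrt\kappa\})$ rounds.

## 2 Background and Related Work

We minimize $f=\frac1K\sum_{k=1}^Kf_k$ over $\mathbb R^d$, where $f_k$ is the loss of client $k$.

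**Basic notations:**

- Rounds $R$, local gradient evaluations per round $P$, iteration (total) $t$ ($T$).
- Minimizer $x_*$, optimal value $f_*$, smoothness $L$, strong convexity $\mu$, and $\kappa=L/\mu$.
- Local Bregman divergence $D_k(u,v)=f_k(u)-f_k(v)-\langle\nabla f_k(v),u-v\rangle$.
- Global Bregman divergence $D=\frac1K\sum_kD_k$.
- $c$ and $C$ are positive absolute constants, and $\lesssim$ hides such a constant.

**Data Similarity.** In the protocol above, $f_k=s\hat f_k+(1-s)g_k$. Here $\hat f_k$ is the loss on the randomly assigned samples and $g_k$ is the loss on the rest. The algorithm is not told which samples are which. Suppose that the sample losses are convex and that $\nabla(\hat f_k-f)$ is $\delta_{\rm iid}$-Lipschitz. Then
$$f_k-sf+\tfrac\delta2\|\cdot\|^2\ \text{ is convex} \tag{1}$$
with $\delta=s\delta_{\rm iid}$, however heterogeneous the $g_k$ are. The quantity $\delta_{\rm iid}$ is the sampling error of i.i.d. data, and it vanishes in the population limit. See Hendrikx et al. (2020) for bounds on it.

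Conversely, suppose that (1) holds with $\delta=0$ and $s<1$. Then the functions $g_k=(f_k-sf)/(1-s)$ are convex and average to $f$. So (1) describes the population protocol exactly. Convexity is essential: for $s\le1/2$, the same formula puts *any* $L$-smooth client losses in mixture form, with $3L$-smooth $g_k$.

**Momentum-based Methods.** DOMO is analyzed for stochastic non-convex problems under bounded gradient dissimilarity. Cheng et al. (2024) use momentum to remove that assumption and match the minibatch rate. Khaled et al. (2025) analyze server acceleration for identical clients. These bounds do not use $s$.

**Hessian Similarity.** When $\|\nabla^2f_k-\nabla^2f\|\le\delta_H$, the optimal number of rounds is about $\sqrt{\delta_H/\mu}$ (Arjevani and Shamir 2015; Kovalev et al. 2022). Recent work gives sharp rates for Local SGD and SCAFFOLD under such assumptions (Patel et al. 2026; Tovmasyan et al. 2026). Under (1) with $s\le 1/2$, the parameter $\delta_H$ can be of order $L$, which gives only $\sqrt\kappa$.

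**Statistical Preconditioning.** DANE (Shamir, Srebro, and Zhang 2014) uses local losses as mirror maps. For $\delta=0$ we have $sD\le D_k\le KD$. Mirror descent with one client's loss therefore needs $O((K/s)\log(1/\varepsilon))$ rounds (Lu, Freund, and Nesterov 2018). The square root of such a relative condition number is attained on quadratics, and asymptotically under Lipschitz Hessians (Hendrikx et al. 2020). Dragomir et al. (2022) rule out general acceleration for methods built from gradient and mirror steps. Their result does not cover several clients running arbitrary local algorithms.

**Other Ideas We Use.** Murata and Suzuki (2021) pass training to a random client under Hessian similarity. Refreshing a reference object by a coin flip is familiar from loopless SVRG (Kovalev, Horváth, and Richtárik 2020). Our fusion step is related to Hessian-driven damping (Alvarez et al. 2002). Our treatment of inexact solves follows Monteiro and Svaiter (2013) and Kovalev et al. (2022). The sources of our lower-bound tools are given in Appendix B.

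## 3 Relayed Double Momentum (RELAY)

At any time one client, the *trainer*, performs local training. The other clients only report a gradient.

> **Algorithm 1: RELAY**
>
> **Input:** $x_0$, similarity $s$, regularization $\nu>0$, momentum parameter $\tau\in(0,1]$.
>
> **Initialize:** server momentum $m_0=0$ and a uniformly random trainer $k_0$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. *Look-ahead.* Set $a_t=x_t+(1-\tau)m_t$.
> 2. *Fusion (client $k_t$).* Let $\phi_t(y)=(1-s)D_{k_t}(y,x_t)+\frac\nu2\|y-a_t\|^2$. Set $y_t=\mathrm{Solve}(\phi_t,a_t)$ and $\tilde y_t=y_t-\nabla\phi_t(y_t)/\nu$.
> 3. *Aggregation.* The server averages the gradients $\nabla f_k(y_t)$ to obtain $\nabla f(y_t)$.
> 4. *Relay.* With probability $s$, draw $k_{t+1}$ uniformly from all clients. Otherwise set $k_{t+1}=k_t$.
> 5. *Descent (client $k_{t+1}$).* Let $\psi_t(x)=s\langle\nabla f(y_t),x\rangle+D_{k_{t+1}}(x,y_t)+\frac\nu2\|x-\tilde y_t\|^2$. Set $x_{t+1}=\mathrm{Solve}(\psi_t,\tilde y_t)$ and $\tilde x_{t+1}=x_{t+1}-\nabla\psi_t(x_{t+1})/\nu$.
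> 6. *Momentum.* Set $m_{t+1}=\tilde x_{t+1}-(1-\tau)x_t-\tau x_{t+1}$.
>
> **Output:** $x_T$.

**Motivation.** Take $\delta=0$ and consider the exact mirror step
$$x_{t+1}\in\arg\min_x\ s\langle\nabla f(x_t),x\rangle+D_{k_{t+1}}(x,x_t). \tag{2}$$
With trainer $k$, it lowers $D_k(x_*,\cdot)$ by at least $sD(x_*,x_t)$. This can be a small relative decrease, because $D_k$ can be $K$ times larger than $D$.

The relay corrects this mismatch. Redrawing the trainer with probability $s$ turns the potential $D_k$ into $(1-s)D_k+sD$ in expectation. Step (2) then removes the term $sD$. What remains is a contraction by $1-s$, whatever $K$ is.

**Momentum Fusion through the Local Loss.** With finitely many local steps we must regularize (2). Server momentum compensates for the resulting slowdown. However, jumping to the look-ahead point can increase $D_k(x_*,\cdot)$ sharply, so Step 2 passes the momentum through a local problem. For a quadratic loss with Hessian $A_k$, its exact solution is
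$$y_t=x_t+\nu\big(\nu I+(1-s)A_k\big)^{-1}(a_t-x_t).$$
The momentum is kept in flat directions and damped in curved ones. At $s=1$ this is a plain look-ahead, like the pre-momentum of DOMO. The damping grows as $s$ falls.

**Local Momentum.** Let $n=\lfloor(P-3)/4\rfloor$. The routine $\mathrm{Solve}(\phi,u_0)$ starts at $u_0$ and runs $n$ steps of Nesterov's method. It then runs $n$ steps of the momentum method OGM-G (Kim and Fessler 2021). Both use the smoothness constant $L+\nu$. The local momentum is reset at each call and is never communicated.

**Communication.** An iteration takes two rounds. One is Step 3. In the other, the trainer performs Steps 5 and 6 and the next Steps 1 and 2, using at most $4n+3\le P$ gradients. The first fusion step is free, since $y_0=\tilde y_0=x_0$. Per iteration, the trainer exchanges $O(1)$ vectors, and every other client receives one vector and sends one. All state can be kept at the server.

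## 4 Convergence Analysis

The proofs for this section are in Appendix A.

**Assumption 1** (Smoothness and Convexity). Each $f_k$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.

**Assumption 2** (Data Similarity). There are $s\in(0,1]$ and $\delta\ge0$ such that (1) holds for every $k$. Equivalently,
$$sD(u,v)\le D_k(u,v)+\tfrac\delta2\|u-v\|^2\quad\text{for all }u,v,k.$$

Gradient dissimilarity may be arbitrarily large. The assumption remains true if $s$ is decreased, so a lower estimate of $s$ suffices.

**Lemma 1** (Local Accuracy). *Let $P\ge22$ and $\nu\ge450L/P^2$. If $\phi$ is $\nu$-strongly convex and $(L+\nu)$-smooth, then $u=\mathrm{Solve}(\phi,u_0)$ satisfies $\|\nabla\phi(u)\|\le\frac\nu2\|u-u_0\|$.*

Our potential depends on the current trainer. With $e_t=f(x_t)-f_*$, let
$$\Phi_t=se_t+\tau D_{k_t}(x_*,x_t)+\frac\nu2\|m_t+\tau(x_t-x_*)\|^2 .$$
For a fixed iteration $t$, write
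$$w=(1-\tau)x_t+\tau x_*,\qquad G_k=(1-\tau)D_k(x_t,y_t)+\tau D_k(x_*,y_t),\qquad G=\frac1K\sum_kG_k .$$
The next two lemmas hold under both assumptions and the conditions of Lemma 1.

**Lemma 2** (Fusion Bound).
$$(1-s)G_{k_t}+\frac\nu2\|\tilde y_t-w\|^2+\frac{3\nu}2\|\tilde y_t-y_t\|^2\le(1-s)\tau D_{k_t}(x_*,x_t)+\frac\nu2\|a_t-w\|^2 .$$

**Lemma 3** (Descent Bound). *If $\nu\ge2\delta$, then*
$$\Phi_{t+1}\le(1-\tau)se_t+G_{k_{t+1}}-sG+\frac\nu2\|\tilde y_t-w\|^2+\frac{3\nu}4\|\tilde y_t-y_t\|^2 .$$

**How the Bounds Fit Together.** The relay makes the expectation of $G_{k_{t+1}}-sG$ equal to $(1-s)G_{k_t}$. This is exactly the quantity that Lemma 2 controls, which explains the weight $1-s$ in the fusion step.

**Theorem 1** (Convergence of RELAY). *Let Assumptions 1 and 2 hold and let $P\ge22$. Set*
$$\nu=2\delta+\frac{450L}{P^2},\qquad\tau=\min\Big\{s,\sqrt{\frac{s\mu}{2\nu}}\Big\}.$$
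*Then*
$$\mathbb E f(x_T)-f_*\le\frac32\Big(1-\frac\tau2\Big)^T\langle\nabla f(x_0),x_0-x_*\rangle .$$

With exact local solves, similarity alone gives linear convergence.

**Theorem 2** (Exact Local Solves). *Let each $f_k$ be convex and differentiable, with $f_k-sf$ convex. Suppose that the minimizers of $f$ form a nonempty bounded set. Run (2), with trainers drawn as in Algorithm 1. Then*
$$\mathbb E f(x_T)-f_*\le(1-s)^T\langle\nabla f(x_0),x_0-x_*\rangle .$$

**Complexity.** Theorem 1 gives $\mathbb E\|x_T-x_*\|^2\le3\kappa(1-\tau/2)^T\|x_0-x_*\|^2$. In the sampling protocol $\delta=s\delta_{\rm iid}$, so relative error $\varepsilon$ takes
$$O\Big(\Big(\frac1s+\sqrt{\frac{\delta_{\rm iid}}\mu}+\frac1P\sqrt{\frac\kappa s}\Big)\log\frac\kappa\varepsilon\Big)$$
rounds. The middle term is the Hessian-similarity rate for clients that hold only their i.i.d. samples. Given enough local steps, the heterogeneous data add just $1/s$ to it.

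## 5 Optimality Results

### Settings

We use the intermittent communication model of Woodworth et al. (2018). In each round, client $k$ makes up to $P$ adaptive queries to the value and gradient of $f_k$. At the end of the round, all queries and answers become public. Randomization is allowed, and query points, messages and the output $\hat x$ are unrestricted.

Let $R^*$ be the least number of rounds in which some algorithm guarantees
$$\mathbb E\|\hat x-x_*\|^2\le\varepsilon\|x_0-x_*\|^2 \tag{3}$$
on every instance of Assumptions 1 and 2, in every dimension. Define $R^*_{\rm quad}$ in the same way for quadratic losses. Put
$$Q=\min\Big\{\sqrt\kappa,\ \frac1s+\sqrt{\frac\delta{s\mu}}+\frac1P\sqrt{\frac\kappa s}\Big\},\qquad Q_{\rm quad}=\min\Big\{\sqrt\kappa,\ \frac1{\sqrt s}+\sqrt{\frac\delta{s\mu}}+\frac1P\sqrt{\frac\kappa s}\Big\}.$$

### Round Complexity

**Theorem 3** (Minimax Complexity). *For all $K\ge2$, $P\ge1$, $\kappa\ge1$, $s\in(0,1]$, $\delta\ge0$ and $0<\varepsilon\le1/200$,*
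$$\frac{cQ}{\log(2KP\kappa)}\le R^*\le CQ\log\frac\kappa\varepsilon,\qquad cQ_{\rm quad}\le R^*_{\rm quad}\le CQ_{\rm quad}\log\frac\kappa\varepsilon .$$

**Theorem 4** (A Fixed Trainer Is Slower). *In the same setting, let $s\le1/2$ and $\delta=0$. Suppose that only client 1 may make more than one query per round. Then guaranteeing (3) requires at least $c\min\{K/s,\sqrt\kappa\}/\log(2KP\kappa)$ rounds.*

The proofs are in Appendix B. In the following discussion we take $\delta=0$ and omit logarithms.

**Varying Data Similarity $s$.** Similarity saves rounds exactly when $s\gg\kappa^{-1/2}$ and enough local steps are available. For quadratic losses the threshold is $s\gg\kappa^{-1}$. An analysis of quadratics alone therefore overstates what momentum can do.

**Varying the Local Steps $P$.** For $s\ge\kappa^{-1/2}$ there are three regimes.

| Local steps | Optimal rounds |
|---|---|
| $P\le1/\sqrt s$ | $\sqrt\kappa$ |
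| $1/\sqrt s\le P\le\sqrt{s\kappa}$ | $\sqrt\kappa/(P\sqrt s)$ |
| $P\ge\sqrt{s\kappa}$ | $1/s$ |

In the middle regime, one local step is worth $\sqrt s$ steps of centralized accelerated training.

**Varying the Number of Clients $K$.** Take $s=1/2$ and $K=P=\lceil\sqrt\kappa\rceil$. Every fixed-trainer method needs $\widetilde\Omega(\sqrt\kappa)$ rounds, while RELAY needs $O(\log(\kappa/\varepsilon))$.

**Scope.** The lower bounds use high dimension and treat each client loss as a black box. They do not cover methods that inspect individual samples. We do not analyze gradient noise, and we report no experiments.

## 6 Conclusion

We determined the round complexity of convex FL as a function of the data similarity and the number of local steps, up to logarithms. Relaying the trainer removes the dependence on the number of clients. Fusing the server momentum through the local loss, together with local momentum, gives the optimal return on local computation. The remaining cost of $1/s$ rounds can be accelerated for quadratics but not for general convex losses. Closing the logarithmic gaps and finding the optimal dependence on gradient noise remain open.

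## Appendix A. Proof of Theorems 1 and 2

We use two identities, both checked by expansion:
$$\langle\nabla f_k(p)-\nabla f_k(q),p-u\rangle=D_k(u,p)-D_k(u,q)+D_k(p,q), \tag{4}$$
$$2\langle a-b,p-w\rangle=\|a-w\|^2-\|b-w\|^2+\|b-p\|^2-\|a-p\|^2. \tag{5}$$
"Averaging over $u$" means combining $u=x_t$ and $u=x_*$ with weights $1-\tau$ and $\tau$.

### A.1 Local Accuracy (Lemma 1)

Let $\phi$ be convex and $M$-smooth, with minimizer $u_*$. We use two published guarantees for $n$ steps from a point $v_0$.

- Nesterov's method gives $\phi(v_n)-\phi(u_*)\le2M\|v_0-u_*\|^2/(n+1)^2$ (Beck and Teboulle 2009).
- OGM-G gives $\|\nabla\phi(v_n)\|^2\le4M(\phi(v_0)-\phi(u_*))/(n+1)^2$ (Kim and Fessler 2021).

Together they give $\|\nabla\phi(u)\|\le3M\|u_0-u_*\|/(n+1)^2$. Here $M=L+\nu$ and $(n+1)^2\ge P^2/25\ge9+9L/\nu$. Strong convexity gives $\|u-u_*\|\le\|\nabla\phi(u)\|/\nu$. Therefore
$$\|\nabla\phi(u)\|\le\frac\nu3\|u_0-u_*\|\le\frac\nu3\|u-u_0\|+\frac13\|\nabla\phi(u)\|,$$
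and the claim follows. ∎

Applied to Steps 2 and 5, the lemma says that
$$\|\tilde y_t-y_t\|\le\tfrac12\|y_t-a_t\|,\qquad\|\tilde x_{t+1}-x_{t+1}\|\le\tfrac12\|x_{t+1}-\tilde y_t\|. \tag{6}$$

### A.2 Fusion Bound (Lemma 2)

Let $k=k_t$. The definition of $\tilde y_t$ gives
$$(1-s)\big(\nabla f_k(y_t)-\nabla f_k(x_t)\big)=\nu(a_t-\tilde y_t).$$
Take the inner product with $y_t-w$. Use (4), averaged over $u$, on the left, and (5) on the right:
$$(1-s)\big[G_k-\tau D_k(x_*,x_t)+D_k(y_t,x_t)\big]=\frac\nu2\big[\|a_t-w\|^2-\|\tilde y_t-w\|^2+\|\tilde y_t-y_t\|^2-\|a_t-y_t\|^2\big].$$
We have $D_k(y_t,x_t)\ge0$, and (6) gives $\|a_t-y_t\|^2\ge4\|\tilde y_t-y_t\|^2$. The lemma follows. ∎

### A.3 Descent Bound (Lemma 3)

Write $k=k_{t+1}$, $x=x_{t+1}$, $\tilde x=\tilde x_{t+1}$, $y=y_t$ and $\tilde y=\tilde y_t$. The definition of $\tilde x$ gives
$$s\nabla f(y)+\nabla f_k(x)-\nabla f_k(y)=\nu(\tilde y-\tilde x). \tag{7}$$
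We take the inner product of each part with $x-w$.

First, $\langle\nabla f(y),x-u\rangle=f(x)-f(u)-D(x,y)+D(u,y)$. Averaging over $u$ gives
$$\langle\nabla f(y),x-w\rangle=e_{t+1}-(1-\tau)e_t-D(x,y)+G. \tag{8}$$
Second, averaging (4) over $u$ and dropping $(1-\tau)D_k(x_t,x)\ge0$ gives
$$\langle\nabla f_k(x)-\nabla f_k(y),x-w\rangle\ge\tau D_k(x_*,x)-G_k+D_k(x,y). \tag{9}$$
Third, (5) and (6) give
$$\nu\langle\tilde y-\tilde x,x-w\rangle\le\frac\nu2\|\tilde y-w\|^2-\frac\nu2\|\tilde x-w\|^2-\frac{3\nu}8\|x-\tilde y\|^2 .$$
By Step 6, $\tilde x-w=m_{t+1}+\tau(x-x_*)$. Substituting the three relations into (7) yields
$$\Phi_{t+1}\le(1-\tau)se_t+G_k-sG+\frac\nu2\|\tilde y-w\|^2+\big[sD(x,y)-D_k(x,y)\big]-\frac{3\nu}8\|x-\tilde y\|^2 .$$
By Assumption 2 and $\delta\le\nu/2$, the bracket is at most
$$\frac\nu4\|x-y\|^2\le\frac{3\nu}8\|x-\tilde y\|^2+\frac{3\nu}4\|\tilde y-y\|^2 .$$
This proves the lemma. ∎

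### A.4 Main Proof

**Theorem 1.** Let $\mathbb E_t$ denote expectation given everything before Step 4 of iteration $t$. The numbers $G_k$ are then fixed, and $\mathbb E_tG_{k_{t+1}}=(1-s)G_{k_t}+sG$. Lemmas 3 and 2 give
$$\mathbb E_t\Phi_{t+1}\le(1-\tau)se_t+(1-s)\tau D_{k_t}(x_*,x_t)+\frac\nu2\|a_t-w\|^2 .$$
We can write
$$a_t-w=(1-\tau)\big[m_t+\tau(x_t-x_*)\big]+\tau\big[\tau(x_t-x_*)\big].$$
Also $\nu\tau^2\le s\mu/2$ and $\frac\mu2\|x_t-x_*\|^2\le e_t$, so
$$\frac{\nu\tau^2}2\|x_t-x_*\|^2\le\frac{se_t}2. \tag{10}$$
By convexity of the squared norm,
$$\frac\nu2\|a_t-w\|^2\le(1-\tau)\frac\nu2\|m_t+\tau(x_t-x_*)\|^2+\frac\tau2se_t .$$
Since $\tau\le s$, we obtain $\mathbb E_t\Phi_{t+1}\le(1-\tau/2)\Phi_t$.

The first trainer is uniform, so (10) gives
$$\mathbb E\Phi_0\le\tfrac32se_0+sD(x_*,x_0)\le\tfrac32s\langle\nabla f(x_0),x_0-x_*\rangle .$$
Here we used $e_0+D(x_*,x_0)=\langle\nabla f(x_0),x_0-x_*\rangle$. Finally, $se_T\le\Phi_T$. ∎

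**Theorem 2.** The objective in (2) is at least $sf(x)$ plus a constant. A convex function with a nonempty bounded set of minimizers is coercive, so (2) has a solution. Its optimality condition is (7) with $\nu=0$ and $y=x_t$.

Set $\tau=s$ and $\nu=0$ in $\Phi_t$, so that $G_k=sD_k(x_*,x_t)$. Relations (8) and (9), together with $sD\le D_k$, give
$$\Phi_{t+1}\le(1-s)se_t+G_{k_{t+1}}-sG .$$
Hence $\mathbb E_t\Phi_{t+1}\le(1-s)\Phi_t$. Since $\mathbb E\Phi_0=s\langle\nabla f(x_0),x_0-x_*\rangle$, the claim follows. ∎

## Appendix B. Proof of Theorems 3 and 4

### B.1 Upper Bounds

Accelerated gradient descent uses one query per client per round and achieves (3) in $O(\sqrt\kappa\log(\kappa/\varepsilon))$ rounds (Nesterov 2018). If $P<22$, then $Q\gtrsim\sqrt\kappa$, so this suffices. Otherwise the better of this method and RELAY gives the bound on $R^*$.

For quadratics we combine DANE's averaged preconditioner with Chebyshev momentum at both levels. Let $A_k$ be the local Hessians, let $A$ be their mean, and put $\nu=\delta+L/P^2$.

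Let $r$ be the Chebyshev polynomial of degree $P$ for the interval $[\nu,L+\nu]$, normalized by $r(0)=1$. On that interval, $|r|\le1/(1+2P^2\nu/L)\le1/3$. Put $q(z)=(1-r(z))/z$ and
$$B=\frac1K\sum_kq(A_k+\nu I).$$
Products with $A_k$ are gradient differences, so $B$ can be applied to a vector in one round.

Assumption 2 gives $A_k+\nu I\succeq sA$. Together with operator convexity of the inverse, this yields
$$\frac{2}{3(1+\nu/\mu)}A^{-1}\preceq\frac23(A+\nu I)^{-1}\preceq\frac2{3K}\sum_k(A_k+\nu I)^{-1}\preceq B\preceq\frac4{3s}A^{-1}.$$
Thus $A^{1/2}BA^{1/2}$ has condition number at most $2(1+\nu/\mu)/s$. Chebyshev iteration preconditioned by $B$ achieves (3) in $O(\sqrt{(1+\nu/\mu)/s}\,\log(\kappa/\varepsilon))$ iterations of two rounds each. The better of this method and accelerated gradient descent gives the bound on $R^*_{\rm quad}$.

### B.2 Quadratic Lower Bound

From now on $x_0=0$. At least one round is always needed, as the instances $f_k(x)=\frac\mu2(x\pm1)^2$ show. We may therefore ignore parameter ranges in which a claimed lower bound is $O(1)$. Split the clients into groups 1 and 2, containing fractions $\pi_1,\pi_2\in[1/3,2/3]$ of them.

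We start from the alternating chain of Arjevani and Shamir (2015). Beside each private link we add a long, light path known to all clients. The path provides the curvature required by Assumption 2, but it takes many local steps to cross.

**The Instances.** Fix an integer $\ell\ge1$, an even integer $J$, and $\alpha\in(0,1]$. Let $N=J\ell$. For $x\in\mathbb R^N$, put $u_0=1$. For $i\ge1$, put $u_i=x_i$ if $\ell$ divides $i$, and $u_i=x_i/\alpha$ otherwise. Define
$$E_0=\alpha^2\sum_{i=1}^N(u_i-u_{i-1})^2,\qquad E_j=\sum_{\substack{1\le b\le J\\ b\equiv j\ (\mathrm{mod}\ 2)}}(u_{b\ell}-u_{(b-1)\ell})^2\quad(j=1,2).$$
Block $b$ consists of the coordinates $(b-1)\ell+1,\dots,b\ell$. It belongs to the group $j\equiv b \pmod 2$. A client in group $j$ has the loss $f_k=\frac\lambda2F_j+\frac\mu2\|x\|^2$, with one of the following choices.

| Case | $F_j$ | $\ell$ | $\alpha^2$ | $\lambda$ |
|---|---|---|---|---|
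| (a) $s\le1/2$ | $E_0+E_j/\pi_j$ | $\min\{P,\lfloor1/(2s)\rfloor\}$ | $2s\ell$ | $L/20$ |
| (b) $s>1/2$ | $E_0$ | $1$ | $1$ | $L/20$ |
| (c) any $s$ | $E_j/\pi_j$ | $1$ | $1$ | $\min\{\frac L{20},\frac{\delta+(1-s)\mu}{4s}\}$ |

Let $J$ be the largest even integer with $J^2(1+\ell\alpha^2)\le\lambda/(64\mu)$. We may assume $J\ge2$, since otherwise the bounds below are $O(1)$. We also assume $\ell^2\le\lambda/(64\mu)$. This can fail only in case (a), and we return to it at the end.

We have $\nabla^2E_0\preceq8I$, and $\nabla^2E_j\preceq4I$ for $j=1,2$. So each $f_k$ is $\mu$-strongly convex, with smoothness at most $10\lambda+\mu\le L$. Assumption 2 holds in each case:

- In (a), Cauchy–Schwarz gives $\nabla^2E_0\succeq\frac{\alpha^2}\ell\nabla^2(E_1+E_2)=2s\nabla^2(E_1+E_2)$. Since $2s(1-s)\ge s$, the function $f_k-sf$ is convex.
- In (b), all clients are identical.
- In (c), $\nabla^2(f_k-sf)\succeq((1-s)\mu-4s\lambda)I\succeq-\delta I$.

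**The Minimizer.** Let $z$ be the point at which every $u_i=1$. Put $Z=\|z\|^2\le J(1+\ell\alpha^2)$. The minimizer $x^\circ$ satisfies $f(x^\circ)\le f(z)=\mu Z/2$. Hence $\|x^\circ\|^2\le Z$, and both $E_0$ and $E_1+E_2$ are at most $\mu Z/\lambda$ at $x^\circ$. (In cases (b) and (c), $E_0=E_1+E_2$.)

For $i$ in block $b$, write $u_i-1=(u_{b\ell}-1)+(u_i-u_{b\ell})$ and apply Cauchy–Schwarz to each part. Summing over $i$ gives
$$\|x^\circ-z\|^2\le2ZJ(E_1+E_2)+2\ell^2E_0\le2(ZJ+\ell^2)\frac{\mu Z}\lambda\le\frac Z{16}.$$
Let $\Pi$ project onto the last $N/2$ coordinates. Then $\|\Pi z\|^2=Z/2$, so
$$\|\Pi x^\circ\|^2\ge\Big(\frac1{\sqrt2}-\frac14\Big)^2Z\ge\frac15\|x^\circ\|^2. \tag{11}$$

**Progress per Round.** Order the queries of a round into $2P$ batches. The first $P$ batches contain the successive queries of the clients in group 1, and the last $P$ contain those of group 2.

Suppose that a batch is supported on the first $i$ coordinates. Its gradients are supported on the first $i+1$ coordinates, unless coordinate $i+1$ lies in a block of the querying group. In that case the support extends at most to the end of that block.

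A group therefore needs $\ell$ batches to cross a whole block of the other group. In $P$ batches it completes at most $2P/\ell+3\le5P/\ell$ blocks. In case (c) it cannot enter a block of the other group, so it completes at most one block. Starting from $i=0$, this recursion keeps $i\le N/2$ for $R$ rounds whenever
$$R\le\frac{J\ell}{20P}\ \text{ in cases (a) and (b)},\qquad R\le\frac J4\ \text{ in case (c)}. \tag{12}$$

**Arbitrary Randomized Algorithms.** We adapt the random-rotation simulation of Chewi et al. (2023). Up to a constant, write $f_k(x)=\frac12\langle x,A_kx\rangle-\langle\beta_k,x\rangle$. Let $M=2N(KPR+1)$ and fix a unit vector $\xi\in\mathbb R^M$. On $N\times M$ matrices, define
$$\bar f_k(X)=\tfrac12\langle X,A_kX\rangle-\langle\beta_k\xi^\top,X\rangle .$$
These losses satisfy the same assumptions, and their average is minimized at $x^\circ\xi^\top$. Give the algorithm the losses $\bar f_k\circ U$, where $U$ is a Haar-random orthogonal map on $\mathbb R^{NM}$.

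Reveal $U$ gradually. For each batch, first reveal the images of the queries. Then reveal the preimages of the gradients of $\bar f_k$ at those images. This determines all the oracle answers. At the end, reveal the image of the output.

At each stage, $U$ is uniform among the orthogonal maps that agree with the revealed pairs. The new component of a query is therefore mapped to a uniformly random direction orthogonal to all revealed images and gradients. We generate this direction by projecting and normalizing a fresh standard Gaussian matrix. Draw these $KPR+1$ matrices in advance, and let $W\subset\mathbb R^M$ be the span of their rows.

By induction, every revealed image and gradient has the form $v\xi^\top+Y$, where the rows of $Y$ lie in $W$ and $v$ obeys the support recursion above. Indeed, the image of a query lies in the span of earlier revealed matrices and one Gaussian matrix, and
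$$\nabla\bar f_k(v\xi^\top+Y)=\nabla f_k(v)\xi^\top+A_kY .$$

Under (12), the image of the output has this form with $\Pi v=0$. Multiply its error by $\Pi$ on the left and by the projection $\Pi_{W^\perp}$ on the right. This shows that the squared error is at least $\|\Pi x^\circ\|^2\|\Pi_{W^\perp}\xi\|^2$.

The subspace $W$ is uniformly distributed and has dimension $M/2$, so $\mathbb E\|\Pi_{W^\perp}\xi\|^2=1/2$. By (11), the expected squared error is at least $\|x^\circ\|^2/10$. Hence (3) fails for some $U$.

**Collecting the Cases.** Case (c), together with $R^*_{\rm quad}\ge1$, gives
$$R^*_{\rm quad}\gtrsim\min\Big\{\sqrt\kappa,\sqrt{\frac{\delta+\mu}{s\mu}}\Big\}. \tag{13}$$
In case (a), $\ell^{-2}\le P^{-2}+16s^2\le P^{-2}+8s$. Therefore
$$R^*_{\rm quad}\gtrsim\frac\ell P\sqrt{\frac\kappa{1+2s\ell^2}}\ge\sqrt{\frac\kappa{1+10sP^2}}\gtrsim\min\Big\{\sqrt\kappa,\frac1P\sqrt{\frac\kappa s}\Big\}.$$
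If $\ell^2>\lambda/(64\mu)$, then $P\gtrsim\sqrt\kappa$, and this last lower bound already follows from (13). Case (b) gives the same bound for $s>1/2$. Thus $R^*\ge R^*_{\rm quad}\gtrsim Q_{\rm quad}$. ∎

### B.3 Convex Lower Bound

We hide a chain as one path in a binary tree. Every client holds every edge with a small weight, which provides similarity without revealing the path. The edge losses have bounded slope, so each wrong branch absorbs only an $O(s)$ fraction of the force along the chain. The chain can therefore have length of order $1/s$.

The hiding argument resembles pointer chasing (Nisan and Wigderson 1993). The flat part of the edge loss follows Woodworth and Srebro (2016). Throughout this section $s\le1/2$.

**The Instances.** Let $\ell=\lceil\log_2(28000KP\kappa^2)\rceil$ and $N=J\ell$, where the even integer $J$ is chosen below. Put
$$\gamma=\frac1{8N},\qquad\mu_0=\frac1{40N^2},\qquad\rho=\sqrt{2N}.$$
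Define $h$ by $h(0)=0$ and $h'(r)=\min\{(r-\gamma)_+,\gamma\}$. It is convex, nonnegative and 1-smooth. It vanishes for $r\le\gamma$, and it satisfies $h(1)\le\gamma$ and $h(r)\ge\gamma(r-2\gamma)$ for all $r$.

There is a coordinate $x_v$ for each nonempty binary string $v$ of length at most $N$. The root has the constant value $x_\emptyset=1$. If $v^-$ is the parent of $v$, let $h_v(x)=h(x_{v^-}-x_v)$.

Draw $\sigma\in\{0,1\}^N$ uniformly, and let $\sigma(i)$ be its prefix of length $i$. Divide the depths $1,\dots,N$ into $J$ consecutive blocks of length $\ell$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,2]$ and 0 on $[3,\infty)$. Define
$$H_k=\sum_{i=1}^N\eta_{k,i}h_{\sigma(i)},$$
$$f_k(x)=\lambda\Big[\theta_k\sum_vh_v(x)+\chi\Big(\frac{\|x\|}\rho\Big)H_k(x)+\frac{\mu_0}2\|x\|^2+3\Lambda(\|x\|-\rho)_+^2\Big].$$
The constants $\Lambda$ and $\lambda$ are fixed below. We use two choices of weights.

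- **(I), for Theorem 3.** Every $\theta_k=2s$. For a client in group $j$, set $\eta_{k,i}=1/\pi_j$ if depth $i$ lies in a block $b\equiv j\pmod2$, and $\eta_{k,i}=0$ otherwise.
- **(II), for Theorem 4.** Set $\theta_1=2s$ and $\eta_{1,i}=0$. For $k\ge2$, set $\theta_k=2s/K$ and $\eta_{k,i}=K/(K-1)$.

Let $\theta$ be the mean of the $\theta_k$. Then $\theta=2s$ in (I) and $\theta\le4s/K$ in (II). In both cases $\theta_k\le1$, $0\le\eta_{k,i}\le3$, and
$$\frac1K\sum_k\eta_{k,i}=1,\qquad\theta_k\ge s\theta,\qquad\theta_k+\eta_{k,i}\ge s(\theta+1). \tag{14}$$

**Checking the Assumptions.** The function $H_k$ is 12-smooth, and its value and gradient norm at 0 are at most 1. On the ball of radius $3\rho$, its value is thus $O(\rho^2)$ and its gradient is $O(\rho)$. By the product rule, $\chi(\|x\|/\rho)H_k$ has a $\Lambda$-Lipschitz gradient for some absolute constant $\Lambda$. This fixes $\Lambda$.

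The sum $\sum_vh_v$ is 6-smooth and $(\|x\|-\rho)_+^2$ is 2-smooth. So $\lambda=L/(7+7\Lambda)$ makes every $f_k$ $L$-smooth.

We claim that $f_k-\frac{\lambda\mu_0}2\|x\|^2$ and $f_k-sf$ are convex. Their gradients are Lipschitz, so it suffices to check their Hessians almost everywhere.

- If $\|x\|<2\rho$, the cutoff equals 1. By (14), both functions are nonnegative combinations of convex terms there.
- If $\|x\|>2\rho$, the Hessian of $(\|x\|-\rho)_+^2$ is at least $I$. It dominates the cutoff terms, since $3\Lambda\ge\Lambda$ and $3(1-s)\Lambda\ge(1+s)\Lambda$.

Let $J$ be the largest even integer with
$$J\ell\le N_0:=\min\Big\{\frac1{10\theta},\sqrt{\frac\lambda{40\mu}}\Big\}.$$
We may assume $J\ge4$, since otherwise $N_0/\ell=O(1)$. Then $\lambda\mu_0\ge\mu$, so Assumptions 1 and 2 hold with $\delta=0$. Also $N^2\le\kappa$.

**The Minimizer.** Let $x^\circ$ minimize
$$F=\theta\sum_vh_v+\sum_{i=1}^Nh_{\sigma(i)}+\frac{\mu_0}2\|x\|^2 .$$
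At the indicator vector of the path, only the $N$ edges that leave the path have nonzero loss. Hence
$$F(x^\circ)\le\theta N\gamma+\frac{\mu_0N}2\le\frac\gamma5 .$$
It follows that $\|x^\circ\|^2\le2\gamma/(5\mu_0)=\rho^2$. On this ball $\nabla f=\lambda\nabla F$, so $x_*=x^\circ$.

Suppose that $x^\circ_{\sigma(i)}\le1/2$ for some $i$. Summing $h(r)\ge\gamma(r-2\gamma)$ over the first $i$ path edges gives $F(x^\circ)\ge\gamma(1/2-2\gamma N)=\gamma/4$, a contradiction. So every path coordinate of $x_*$ exceeds $1/2$.

**One Block per Round.** Call $v$ *active* at $x$ if $x_{v^-}-x_v>\gamma$. An inactive term $h_v$ has zero value and gradient. If $\|x\|\ge3\rho$, the oracle answer does not depend on $\sigma$.

If $\|x\|<3\rho$, at most $36\rho^2/\gamma^2=4608N^3$ coordinates exceed $\gamma/2$ in absolute value. Each active edge touches one of these coordinates or the root. So at most $14000N^3$ strings are active.

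Fix the algorithm's random seed and suppose that $R\le J/2-1$. Consider a *truncated run*, in which the oracle of round $r$ omits from $H_k$ all terms in blocks after $r$. In this run, the transcript of the first $r$ rounds depends only on the first $r$ blocks of $\sigma$.

- In (I), take a client of group $j$ in round $r$. Let $b\in\{r-1,r\}$ satisfy $b\equiv j\pmod2$. The client's answers, and hence all its queries in this round, depend only on the first $b$ blocks. Its omitted terms lie in blocks $b+2$ and later.
- In (II), the loss of client 1 does not depend on $\sigma$. The single query of any other client depends only on the first $b=r-1$ blocks. Its omitted terms again lie in blocks $b+2$ and later.

In both cases, an omitted term can affect an answer only if the query has norm below $3\rho$ and some active string agrees with $\sigma$ on all of block $b+1$. That block is independent of the query. So this has probability at most $14000N^32^{-\ell}$.

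Similarly, the output $\hat x$ of the truncated run is independent of block $R+1$. If $\|\hat x\|\le3\rho$, at most $288N$ of its coordinates exceed $1/4$. Since $N/2\ge(R+1)\ell$, the probability that $\|\hat x\|\le3\rho$ and one of these coordinates is a path node of depth above $N/2$ is at most $288N2^{-\ell}$.

The probability that any of these events occurs is at most
$$(KPR+1)\cdot14000N^32^{-\ell}\le14000KP\kappa^22^{-\ell}\le\frac12 .$$
If none occurs, induction over the queries shows that the true and truncated runs coincide. Moreover, either $\|\hat x\|>3\rho$, or $\hat x$ errs by more than $1/4$ on each of the last $N/2$ path coordinates. In both cases
$$\|\hat x-x_*\|^2\ge\frac N{32}\ge\frac{\|x_*\|^2}{64}.$$
The relative squared error, averaged over $\sigma$ and the seed, is therefore at least $1/128$. So (3) fails for some $\sigma$, and at least $J/2\gtrsim N_0/\ell$ rounds are needed.

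### B.4 Main Proof

With choice (I), Section B.3 gives
$$R^*\gtrsim\frac{\min\{1/s,\sqrt\kappa\}}{\log(2KP\kappa)}$$
for $s\le1/2$. For $s>1/2$ the same bound follows from $R^*\ge1$. Section B.2 gives $R^*\ge R^*_{\rm quad}\gtrsim Q_{\rm quad}$. Since $Q\le Q_{\rm quad}+\min\{1/s,\sqrt\kappa\}$, these bounds and Section B.1 prove Theorem 3.

With choice (II), $N_0\gtrsim\min\{K/s,\sqrt\kappa\}$, which proves Theorem 4. ∎

## Appendix C. Extension to Unequal Similarities

Theorem 2 needs similarity only on average. Suppose that $f_k-s_kf$ is convex for known $s_k\in[0,1]$ with mean $s>0$. Some $s_k$ may be zero.

Whenever a trainer is drawn, choose client $k$ with probability $s_k/(Ks)$. In (2), replace $D_k$ by $D_k'=(s/s_k)D_k$. Then $D_k'\ge sD$ for every client that can be drawn. For a fresh draw,
$$\mathbb E D_k'=\frac1K\sum_{k:\,s_k>0}D_k\le D .$$
Apart from convexity, the proof of Theorem 2 uses only these two inequalities. Its conclusion therefore holds with the mean similarity $s$.
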